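# Selection of minimizers by the ODE associated to Fast Gradient Descent schemes below the critical friction

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which points are reached by the solutions of $\ddot x+\frac bt\dot x+\nabla F(x)=0$ in $\mathbb R^d$, when $F$ is analytic and bounded below but not convex. If the saddle points of $F$ are strict, then for every $b>0$ almost every bounded solution accumulates only at local minimizers. Near a compact nondegenerate manifold of minimizers, the behaviour changes at $b=2$. For $b>2$, every open part of the manifold attracts an open set of initial conditions. For $b\le2$, almost every convergent solution ends at a point from which the positive eigenvalues of $\nabla^2F$ cannot all be decreased to first order along the manifold. If moreover the manifold is a hypersurface on which $\|\nabla^2F\|$ is a Morse function, almost every solution attracted to it converges to a local minimizer of $\|\nabla^2F\|$. For degenerate minima of power type, a weaker selection result holds up to the critical friction $2\beta+1$ of Aujol and Dossal.

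**keywords** Lyapunov functions, vanishing friction, flat minima, adiabatic invariants, ODE

## 1 Introduction

Consider the equation

$$\ddot x(t)+\frac bt\dot x(t)+\nabla F(x(t))=0,\qquad t\ge t_0>0, \tag{1}$$

where $b>0$ and $F:\mathbb R^d\to\mathbb R$ is $C^2$ and bounded below. The energy $E(t)=F(x(t))+\frac12\|\dot x(t)\|^2$ satisfies $\dot E=-\frac bt\|\dot x\|^2$, so solutions exist for all positive times. Throughout, "almost every" refers to the Lebesgue measure on the initial conditions $(x(t_0),\dot x(t_0))\in\mathbb R^{2d}$.

Equation (1) is the continuous model of Nesterov's method [20]. Aujol and Dossal [4] showed that when $(F-\min F)^\beta$ is convex, the friction $b=2\beta+1$ is critical. Above it the trajectories converge. Below it the values decay as $O(t^{-2b/(2\beta+1)})$, and this rate is attained by $|x|^{1/\beta}$ for $\beta<1$; see also [3, 5]. For convex $F$, the trajectories are now known to converge at $b=3$ [12], while convergence can fail for $b<3$ [16, 17]. These results do not say which minimizer is reached.

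Less is known without convexity. Gradient descent and the heavy ball with constant friction almost surely avoid strict saddles [14, 9], and so do convergent sequences of momentum schemes [8]. For vanishing friction, Cabot, Engler and Gadat [7] proved generic convergence to a local minimizer in dimension one. In higher dimension, a stable manifold theorem does not settle the question, because a solution might return infinitely often to a saddle without converging to it.

The main contribution of this article is that, on the manifolds of minimizers described below, the critical friction of [4] is the threshold for a selection principle. Below the threshold, the oscillations across the manifold decay so slowly that they push the solution along it, toward places where $F$ is less curved. We also prove, for every $b>0$ and without assuming convergence, that almost no bounded solution is held back by strict saddles when $F$ satisfies the Łojasiewicz inequality.

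The force exerted by fast oscillations is classical for conservative systems on finite time intervals [19, 21, 6]. It is also used, at a physical level of rigour, to explain moduli trapping in cosmology [13]. In optimization, a drift toward flat minimizers has been derived from noise [15] and from large effective steps [2], and constant momentum is known to shift the limit in diagonal linear networks [18]. Here there is no noise, no step size and no added penalty. We know of no earlier selection theorem of this kind for (1).

Section 2 states the results. Section 3 deals with saddle points. Section 4 establishes the threshold, and Section 5 describes the motion along the minimizers. Technical lemmas are proved in the appendix.

## 2 Cluster points of the trajectory for $b>0$

A function $U$ satisfies the Łojasiewicz inequality (Ł) if every point $\bar y$ has a neighbourhood on which $|U-U(\bar y)|^\theta\le C\|\nabla U\|$ for some $\theta\in(0,1)$. Analytic functions satisfy (Ł). A critical point is of *second order* if its Hessian is positive semidefinite, and is a *strict saddle* otherwise.

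**Theorem 1.** *Let $b>0$ and let $F$ satisfy (Ł). For almost every initial condition, if the solution is bounded then:*

1. *It has a cluster point $\bar x$ which is a second order critical point, with $F(\bar x)=\lim E(t)$.*
2. *If every critical point of $F$ is a local minimizer or a strict saddle, all its cluster points are local minimizers and $\dot x(t)\to0$.*

We now look at a manifold of local minimizers, on which we normalize $F$ to $0$. Let $\beta\in(0,\frac12]$.

**Hypothesis $(H_\beta)$.** $M\subset\mathbb R^d$ is a compact smooth submanifold without boundary, of dimension $m$ and codimension $k$. Near $M$ we have $F=G^{1/(2\beta)}$, where $G\ge0$ is $C^\infty$, vanishes on $M$, and satisfies $\ker\nabla^2G(y)=T_yM$ for $y\in M$.

Thus $F^\beta$ grows like the distance to $M$, as in the examples of [4]. The nondegenerate case is $\beta=\frac12$, where $G=F$. We use three notations.

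- $\omega_1(y)^2\le\dots\le\omega_k(y)^2$ are the positive eigenvalues of $\nabla^2G(y)$, with $\omega_i>0$.
- $\mathcal P$ is the set of $y\in M$ from which no smooth curve in $M$ gives all the $\omega_i$ a negative right derivative.
- $\mathcal A$ is the set of initial conditions for which $\operatorname{dist}(x(t),M)\to0$.

**Theorem 2.** *Assume $(H_\beta)$ and let $q=\frac{2b}{2\beta+1}$. The set $\mathcal A$ is open, and:*

1. *If $b>2\beta+1$, every solution starting in $\mathcal A$ converges, and its limit defines a continuous map from $\mathcal A$ onto $M$.*
2. *If $b\le2\beta+1$, the limit $h=\lim t^qE(t)$ exists and is finite for every solution starting in $\mathcal A$. Moreover:*

   (a) *If $h>0$, then for every neighbourhood $\mathcal V$ of $\mathcal P$ in $\mathbb R^d$,*
   $$\int_{\{t\,:\,x(t)\notin\mathcal V\}}\frac{dt}{t}<+\infty. \tag{2}$$
   *If in addition $x(t)$ converges, its limit belongs to $\mathcal P$.*

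   (b) *We have $h>0$ on a dense subset of $\mathcal A$.*

   (c) *If $\beta=\frac12$, we have $h>0$ for almost every initial condition in $\mathcal A$ whose solution converges.*

Membership of $\mathcal P$ is a first order condition, which the sharpest minimizers also satisfy. The next theorem gives the second order condition. Call $y\in M$ *nonresonant* if

$$\sum_i n_i\omega_i(y)\ne0\quad\text{for all }n\in\mathbb Z^k\text{ with }0<\sum_i|n_i|\le d+\lceil6/b\rceil .$$

When $k=1$, every point is nonresonant. For $J\in(0,\infty)^k$ we set $U_J=\sum_iJ_i\omega_i$, a function on $M$.

**Theorem 3.** *Assume $(H_{1/2})$, with $F$ analytic near $M$, and let $0<b\le2$.*

1. *For almost every initial condition in $\mathcal A$ whose cluster points are all nonresonant, there are $J\in(0,\infty)^k$ and a cluster point $\bar y$ which is a second order critical point of $U_J$, with $U_J(\bar y)=h$. If $\bar y$ is a strict local minimizer of $U_J$, then $x(t)\to\bar y$.*
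2. *Conversely, let $\bar y$ be a nonresonant and nondegenerate local minimizer of some $U_J$. For every neighbourhood of $\bar y$ in $M$, the solutions issued from some nonempty open set converge to points of that neighbourhood.*

Some comments are in order.

- Point 1 of Theorem 2 says that no selection occurs above the threshold: every nonempty open part of $M$ attracts a nonempty open set. Point 2(b) says that the exponent of [4] is attained by the energy for every function satisfying $(H_\beta)$, in every open part of $\mathcal A$.
- Where the $\omega_i$ are distinct, $y\in\mathcal P$ means that a convex combination of the $k$ gradients $\nabla\omega_i(y)\in T_yM$ vanishes. This is a strong restriction when $m$ is much larger than $k$.
- The proof of Theorem 3 shows that for $b<2$, in the time $s=t^{1-b/2}/(1-b/2)$, the projection of $x$ on $M$ follows a perturbation of
$$D_sy'+\frac{b}{(2-b)s}\,y'+\nabla U_J(y)=0 ,$$
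where $D_s$ is the covariant derivative. This is equation (1) again, now minimizing the curvature of $F$.
- For $k\ge2$ we do not prove that almost every solution converges. We claim nothing for the discrete schemes. The almost everywhere statements do not cover the null set $\dot x(t_0)=0$.

For hypersurfaces, Theorem 3 gives a complete answer.

**Corollary 1.** *Assume $(H_{1/2})$ with $k=1$ and $F$ analytic near $M$. Suppose that every critical point of $y\mapsto\|\nabla^2F(y)\|$ on $M$ is a strict local minimizer or a strict saddle. If $0<b\le2$, almost every solution starting in $\mathcal A$ converges to a local minimizer of $\|\nabla^2F\|$ on $M$, and $t^bE(t)$ has a positive limit.*

For example, let $F(x)=\frac14(\langle Qx,x\rangle-1)^2$, where $Q$ is positive definite with a simple smallest eigenvalue. The minimizers form an ellipsoid, on which $\|\nabla^2F\|=2\|Qx\|^2$. The only other critical point is a strict saddle. For $b>2$, every part of the ellipsoid attracts an open set. For $b\le2$, Theorem 1 and Corollary 1 show that almost every solution converges to one of the two ends of the longest axis.

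## 3 Proof of Theorem 1

Below, $c$ and $C$ denote positive constants that may change from line to line.

### 3.1 Preliminary material

In the variables $(x,P)$ with $P=t^b\dot x$, equation (1) is Hamiltonian, with Hamiltonian

$$\tfrac12t^{-b}\|P\|^2+t^bF(x). \tag{3}$$

Its flow is therefore symplectic and preserves $dx\,dP$. In particular, a set of states $(x,\dot x)$ of measure $\mu$ at time $t$ comes from a set of initial conditions of measure $(t/t_0)^{bd}\mu$.

The first lemma says that a bounded solution makes long stays near some critical point. We allow error terms, which are needed in Section 5.

**Lemma 1.** *Let $U$ be a $C^2$ function satisfying (Ł) on a Riemannian manifold. Let $(\gamma,\Gamma)$ be either $(a/s,\,a\log s)$ with $a>0$, or $(1,s)$, and set $\varrho=e^{-\Gamma}$. Let $y(s)$ be a curve in a compact set, $\eta(s)$ a bounded vector field along it, and $\mathcal L(s)$ a real function, all of class $C^1$. Assume that*

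$$y'=\eta+O(\varrho),\qquad D_s\eta=-\gamma\eta-\nabla U(y)+O(\varrho), \tag{4}$$

$$\mathcal L=\tfrac12\|\eta\|^2+U(y)+O(\varrho),\qquad \mathcal L'=-\gamma\|\eta\|^2+O(\gamma\varrho). \tag{5}$$

*Then $\mathcal L$ converges, and there is a critical point $\bar y$ with $U(\bar y)=\lim\mathcal L$ that has the following property. There are integers $n_j\to\infty$ and numbers $T_j$ with $T_j/\Gamma(n_j)\to\infty$, such that $(y,\eta)\to(\bar y,0)$ uniformly on $[n_j,n_j+T_j]$.*

The second lemma will show that long stays near a saddle are rare.

**Lemma 2.** *Let $B$ be a real matrix with an eigenvalue of positive real part. There are a unit vector $u$ and constants $\delta,c,C>0$ with the following property. If a $C^1$ curve $w$ satisfies $w(0)\in\mathbb Ru$ and, on $[0,T]$,*

$$\|w\|\le1,\qquad\|w'-Bw\|\le\delta\|w\|+\rho$$

*for a constant $\rho\ge0$, then $\|w(0)\|\le C(\rho+e^{-cT})$.*

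### 3.2 Proof of points 1 and 2 of Theorem 1

Let $\bar x$ be a strict saddle. The matrix
$$B=\begin{pmatrix}0&I\\-\nabla^2F(\bar x)&0\end{pmatrix}$$
has a positive eigenvalue. Take a small closed ball $\mathcal B$ around $(\bar x,0)$. At large times, the difference of two solutions lying in $\mathcal B$ satisfies the two inequalities of Lemma 2 with $\rho=0$.

Consider the states at time $n$ whose solution stays in $\mathcal B$ during $[n,n+K\log n]$. By Lemma 2, they meet every line parallel to $u$ in a set of diameter at most $Cn^{-cK}$. By Fubini's theorem and (3), the corresponding initial conditions have measure at most $Cn^{bd-cK}$. This is summable when $K$ is large. By the Borel–Cantelli lemma, almost every solution makes only finitely many such stays.

The interiors of countably many such balls cover all the states $(\bar x,0)$ with $\bar x$ a strict saddle. Discard the corresponding null sets. Now apply Lemma 1 to a bounded solution, with $s=t$, $\gamma=b/t$, $U=F$ and $\mathcal L=E$. The critical point that it provides cannot be a strict saddle. This proves point 1.

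For point 2, let $\ell=\lim E$. The set $\Lambda$ of cluster points is connected, and $F\le\ell$ on it. The second order critical points in $\Lambda$ with value $\ell$ form a nonempty closed subset of $\Lambda$. Each of them is a local minimizer, so the nearby points of $\Lambda$ also have value $\ell$ and are local minimizers. This subset is therefore open in $\Lambda$, and equals $\Lambda$. Hence $F(x(t))\to\ell$ and $\dot x(t)\to0$. □

## 4 The threshold $2\beta+1$

This section proves Theorem 2, except for point 2(c).

### 4.1 Preliminary material and proof of point 1 of Theorem 2

**Notations** Set $p=1/\beta$ and $\lambda=\beta q$, so that $p\lambda=q$ and $b=\lambda+q/2$. The condition $b\le2\beta+1$ is equivalent to $q\le2$. Near $M$ write $x=y+z$, where $y$ is the nearest point of $M$. Split $v=\dot x$ into its tangent and normal parts at $y$, as $v=v_T+v_N$.

In a thin tube $\mathcal T$ around $M$, Taylor's formula for $G$ gives

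$$c\|z\|^p\le F\le C\|z\|^p,\qquad\langle\nabla F,z\rangle=(p+O(\|z\|))F. \tag{6}$$

Differentiating the relation $z\perp T_yM$ gives

$$\dot y=v_T+O(\|z\|\|v_T\|),\qquad\dot z=v_N+O(\|z\|\|v_T\|). \tag{7}$$

It follows that $\frac d{dt}\|z\|^2=2\langle z,v\rangle$ and

$$\frac d{dt}\langle z,v\rangle=\|v_N\|^2-pF-\frac bt\langle z,v\rangle+O(\|z\|E). \tag{8}$$

**Lemma 3.** *The set $\mathcal A$ is open. Both $E(t)$ and $\operatorname{dist}(x(t),M)$ tend to $0$ uniformly on its compact subsets.*

*Proof.* Suppose that at some time $x\in\mathcal T$ and $E<\min_{\partial\mathcal T}F$. Then the solution stays in a compact part of $\mathcal T$. By (6), $F$ satisfies (Ł) in $\mathcal T$ and has no critical point there outside $M$. Lemma 1 then gives $E\to0$.

Conversely, on $\mathcal A$ we have $F(x(t))\to0$ and $\int\|v\|^2dt/t<\infty$, so $E\to0$. The open condition above therefore characterizes $\mathcal A$. On a compact subset of $\mathcal A$ it holds after a common time, and Dini's theorem gives the uniformity. □

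**Proof of point 1 of Theorem 2** Here $q>2$. Let $\mathcal G=E+\frac\lambda t\langle z,v\rangle$. By (8),

$$\dot{\mathcal G}\le-\frac{q-o(1)}tE+\frac C{t^2}\|z\|\|v\|.$$

By (6) we have $\|z\|\|v\|\le CE^{(1+\beta)/2}$. Young's inequality gives, for every $\delta>0$,
$$\|z\|\|v\|/t\le\delta E+C_\delta t^{-2/(1-\beta)}.$$
Fix $q'$ with $2<q'<\min(q,\frac2{1-\beta})$. For large $t$ we obtain

$$\dot{\mathcal G}+\frac{q'}t\mathcal G\le Ct^{-1-2/(1-\beta)},\qquad E\le2\mathcal G+Ct^{-2/(1-\beta)}.$$

Hence $E=O(t^{-q'})$, uniformly on compact subsets of $\mathcal A$. Since $q'>2$, the speed is integrable and $x(t)$ converges uniformly on these subsets. The limit is therefore continuous. The constant solutions show that it takes every value in $M$. □

### 4.2 Decay of the energy

From now on $q\le2$.

**Proposition 1.** *For every solution starting in $\mathcal A$, the quantity $t^qE(t)$ has a finite limit $h$, and*

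$$\int^{+\infty}t^{q-1}\|v_T\|^2dt<+\infty. \tag{9}$$

*If $h=0$ on a compact subset of $\mathcal A$, then $t^qE(t)\to0$ uniformly on it.*

*Proof.* We use the Lyapunov function of [4], with the fixed minimizer replaced by the moving point $y$. With $\xi=\lambda(1-q/2)\ge0$, let

$$\mathcal H=t^{q-2}\Big(t^2F+\tfrac12\|\lambda z+tv\|^2+\tfrac\xi2\|z\|^2\Big).$$

Expanding the square gives
$$\mathcal H=t^qE+\lambda t^{q-1}\langle z,v\rangle+\tfrac12\lambda(b+1-q)t^{q-2}\|z\|^2,$$
where $b+1-q>0$. When we differentiate using (8), the terms in $F$, in $\|v_N\|^2$ and in $\langle z,v\rangle$ cancel. There remains

$$\dot{\mathcal H}=-\lambda t^{q-1}\|v_T\|^2-\xi(b+1-q)t^{q-3}\|z\|^2+O(t^{q-1}\|z\|E). \tag{10}$$

For $t\ge1$ we have $t^qE\le2\mathcal H+\lambda^2\|z\|^2$, and so $\dot{\mathcal H}\le C\|z\|(\mathcal H+1)/t$. Since $z\to0$, we first get $\mathcal H=O(t^{q/2})$. By (6), $\|z\|$ then decays like a power of $t$, and the same inequality shows that $\mathcal H$ is bounded.

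Thus $E=O(t^{-q})$ and $\|z\|=O(t^{-\lambda})$. The error in (10) is $O(t^{-1-\lambda})$, and $t^qE-\mathcal H=O(t^{-\lambda})$. Hence $\mathcal H+Ct^{-\lambda}$ is nonincreasing for large $t$. This gives the limit $h$, and integrating (10) gives (9).

By Lemma 3, all these bounds are uniform on compact subsets of $\mathcal A$. The last claim follows from Dini's theorem. □

### 4.3 Proof of point 2(a) of Theorem 2

Let $y_0\in M\setminus\mathcal P$ and $A=\nabla^2G(y_0)$. Let $\Pi_i$ be the spectral projectors of $A$ for its distinct positive eigenvalues $a_i$. For $e\in T_{y_0}M$, set $A'=\nabla^3G(y_0)[e]$. Along a curve with initial velocity $e$, the right derivatives of the positive eigenvalues of $\nabla^2G$ are the eigenvalues of the blocks $\Pi_iA'\Pi_i$. We can therefore choose $e$ so that all these blocks are negative definite.

The matrix $S=-\sum_{i\ne j}\Pi_iA'\Pi_j/(a_i-a_j)$ is skew-symmetric. The commutator $AS-SA$ cancels the off-diagonal blocks of $A'$, so $A'+AS-SA$ is negative definite on the normal space. Extend $e$ to a tangent field $e(y)$ and set

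$$Y(x)=e(y)+Sz+\kappa z,\qquad\psi=\langle Y(x),v\rangle ,$$

where $\kappa>0$ is small. Since $\nabla^2G(y)e(y)=0$, Taylor's formula gives, as $x\to y_0$,

$$\langle\nabla G,Y\rangle=\tfrac12\langle(A'+AS-SA+2\kappa A)z,z\rangle+o(\|z\|^2).$$

Hence $\langle\nabla F,Y\rangle\le-cF$ near $y_0$. By (7) and the skew-symmetry of $S$,

$$\Big\langle\frac d{dt}Y(x),v\Big\rangle\ge\kappa\|v_N\|^2-C\|v_T\|\|v\|\ge\frac\kappa2\|v\|^2-C\|v_T\|^2 .$$

So whenever $x(t)$ is near $y_0$,

$$\dot\psi+\frac bt\psi\ge cE-C\|v_T\|^2. \tag{11}$$

Let $\chi:M\to[0,1]$ be smooth, equal to $1$ near $y_0$, with small support. Write $\chi$ for $\chi(y(t))$. Differentiating $\chi^2$ in $\chi^2\psi$ produces a term $O(\chi\|v_T\|\|v\|)$, which Young's inequality absorbs. For large $t$, (11) therefore yields

$$\frac d{dt}\big(t^{q-1}\chi^2\psi\big)\ge ct^{q-1}\chi^2E-Ct^{q-1}\|v_T\|^2-Ct^{q-2}\chi^2|\psi| .$$

Since $h>0$, the first term on the right is at least $c\chi^2/t$. For the last one, use $|\psi|\le C(\|v_T\|+\|z\|\|v\|)$, together with $q\le2$, $z\to0$ and $\|v\|=O(t^{-q/2})$. For every $\delta>0$ and large $t$, this gives

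$$t^{q-2}\chi^2|\psi|\le\delta\chi^2/t+C_\delta t^{q-1}\|v_T\|^2 .$$

Finally, $t^{q-1}\chi^2\psi$ is bounded. Integrating and using (9), we find $\int^\infty\chi^2dt/t<\infty$.

In particular $x(t)$ cannot converge to $y_0$. For an open neighbourhood $\mathcal V$ of $\mathcal P$, finitely many of the sets $\{\chi=1\}$ cover a neighbourhood of $M\setminus\mathcal V$ in $M$. This gives (2). □

### 4.4 Optimality of the power $\frac{2b}{2\beta+1}$ and proof of point 2(b) of Theorem 2

We use a form of Gromov's non-squeezing theorem.

**Lemma 4.** *There is a constant $C$ such that, for all small $\rho>0$ and all $\sigma>0$, a ball of radius $R$ in $\mathbb R^{2d}$ that has a smooth symplectic embedding in*
$$\{(x,P):\operatorname{dist}(x,M)<\rho,\ \|P\|<\sigma\}$$
*satisfies $R^2\le C\rho\sigma$.*

Suppose that $h=0$ on a closed ball contained in $\mathcal A$, of radius $R$ in the variables $(x,P)$. Fix $\delta>0$. By Proposition 1, $E(t)\le\delta t^{-q}$ on this ball when $t$ is large. By (6), the flow then sends the ball into the open set of Lemma 4, with

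$$\rho=C(\delta t^{-q})^\beta,\qquad\sigma=2t^b(\delta t^{-q})^{1/2}.$$

For this fixed $t$, the inclusion persists if $F$ is replaced by a smooth function close to it in $C^2$ on a large ball. Lemma 4 therefore applies. Since $q(\beta+\frac12)=b$, it gives $R^2\le C\delta^{\beta+1/2}$. This is false for small $\delta$. □

## 5 Motion along the minimizers

In this section $\beta=\frac12$ and $q=b\le2$.

### 5.1 Rescaled variables

We work over an open set $\mathcal O\subset M$ with a smooth orthonormal normal frame $N(y)$. In this frame, $\nabla^2F(y)$ is the square of a positive definite $k\times k$ matrix $\Omega(y)$. There are two cases.

- **Case A.** $\mathcal O$ is the set of nonresonant points. The $\omega_i$ are distinct there, and we take a frame of eigenvectors, so that $\Omega=\operatorname{diag}(\omega_i)$. To fix the signs of the eigenvectors we pass to a finite cover of $\mathcal O$. Solutions lift to this cover and null sets are preserved.
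- **Case B.** $\mathcal O$ is a small neighbourhood of an arbitrary point $y_0$. The spectral subspaces of $\nabla^2F(y)$ that continue the eigenspaces of $\nabla^2F(y_0)$ are smooth in $y$. We take a frame adapted to them, so that $\Omega(y)$ commutes with $\Omega(y_0)$.

Write $x=y+N(y)\Omega(y)^{-1/2}\zeta$, and let $(p_y,p_\zeta)$ be the components of the covector $\dot x$ in these coordinates. We identify vectors and covectors on $M$ by the metric. For $t\ge1$ set

$$\varepsilon=t^{-b/2},\qquad\tau=t^{b/2-1}\in(0,1],\qquad(p_y,\zeta,p_\zeta)=\varepsilon(\eta,Z,V).$$

By Proposition 1, $(\eta,Z,V)$ is bounded along every solution from $\mathcal A$ whose projection stays in a compact part of $\mathcal O$.

Since $\varepsilon\tau=1/t$, we have
$$P\,dx=\varepsilon^{-1}\eta\,dy+V\,dZ-\tfrac b2\varepsilon\tau\langle Z,V\rangle\,dt.$$
So $(y,\eta/\varepsilon,Z,V)$ are canonical variables, and the invariant volume is

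$$\varepsilon^{-m}\,dy\,d\eta\,dZ\,dV. \tag{12}$$

The Hamiltonian (3) becomes $\mathcal K=\varepsilon^{-2}E+\frac b2\varepsilon\tau\langle Z,V\rangle$, and the equations read

$$\dot y=\varepsilon\,\partial_\eta\mathcal K,\quad\dot\eta=-\varepsilon\,\partial_y\mathcal K-\tfrac b2\varepsilon\tau\eta,\quad\dot Z=\partial_V\mathcal K,\quad\dot V=-\partial_Z\mathcal K. \tag{13}$$

The function $\mathcal K$ is smooth in $(y,\eta,Z,V,\varepsilon,\tau)$ up to $\varepsilon=0$, where it equals

$$\mathcal K_0=\tfrac12\|\eta\|^2+Q_y,\qquad Q_y=\tfrac12\langle\Omega(y)Z,Z\rangle+\tfrac12\langle\Omega(y)V,V\rangle .$$

We call *actions* the functions $J_i=\frac12(Z_i^2+V_i^2)$ in case A, and the single function $Q_{y_0}$ in case B. Fix $r=m+\lceil6/b\rceil$, so that $\varepsilon^r\le\varepsilon^mt^{-3}$.

**Lemma 5.** *There is a time-dependent canonical change of variables, defined for large $t$ on each compact set of $(y,\eta,Z,V)$ and $O(\varepsilon)$-close to the identity there, after which (13) holds with*

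$$\mathcal K=\bar{\mathcal K}+\varepsilon^r\mathcal R,\qquad\bar{\mathcal K}=\mathcal K_0+O(\varepsilon).$$

*Both $\bar{\mathcal K}$ and $\mathcal R$ are smooth up to $\varepsilon=0$. In case A, $\bar{\mathcal K}$ depends on $(Z,V)$ only as a polynomial in $J$. In case B, its Poisson bracket with $Q_{y_0}$ vanishes.*

From now on we use the new variables. While a solution stays in a given compact set, each action $I$ satisfies $\dot I=O(\varepsilon^r)$. Therefore

$$|I(t')-I(t)|\le C\varepsilon(t)^mt^{-2}\qquad(t'\ge t). \tag{14}$$

### 5.2 Proof of point 2(c) of Theorem 2

**Proposition 2.** *For almost every initial condition in $\mathcal A$ whose cluster points all lie in $\mathcal O$, every action has a positive limit, and $h>0$.*

*Proof.* The limits exist by (14). Fix a compact set, and consider the solutions that stay in it after a given time and have an action $I$ tending to $0$. By (14), they satisfy $I(t)\le C\varepsilon^mt^{-2}$.

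Now $I$ is a nonnegative quadratic form of rank at least two. By (12), the states of these solutions at time $t$ therefore occupy a volume $O(t^{-2})$. This volume does not depend on $t$, so it is zero. A countable union over compact sets and times gives the first claim.

The second claim follows from $t^bE=\mathcal K_0+o(1)\ge cI+o(1)$. □

Cover $M$ by finitely many neighbourhoods of case B. The limit of a convergent solution lies in one of them, so Proposition 2 gives point 2(c). This completes the proof of Theorem 2. □

### 5.3 Proof of Theorem 3

We work in case A. Let $s=t^{1-b/2}/(1-b/2)$ if $b<2$, and $s=\log t$ if $b=2$, so that $ds=\varepsilon\,dt$. Put $\gamma=\frac b2\tau$, which equals $\frac b{(2-b)s}$ if $b<2$ and $1$ if $b=2$. In both cases, the function $\varrho$ of Lemma 1 is a constant multiple of $\varepsilon$. Equations (13) give

$$y'=\partial_\eta\bar{\mathcal K}+O(\varepsilon^r),\qquad\eta'=-\partial_y\bar{\mathcal K}-\gamma\eta+O(\varepsilon^r), \tag{15}$$

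where $\bar{\mathcal K}=\frac12\|\eta\|^2+U_J(y)+O(\varepsilon)$ in $C^2$ on compact sets.

Let $\mathcal L(s)$ be the value of $\bar{\mathcal K}$ along the solution. We have $\varepsilon'=-\gamma\varepsilon$, $\tau'=O(\gamma)$ and $\partial_\tau\bar{\mathcal K}=O(\varepsilon)$. We also have $J'=O(\varepsilon^{r-1})$ and $\varepsilon^{r-1}\le1/t=O(\gamma\varepsilon)$. Hence

$$\mathcal L'=-\gamma\|\eta\|^2+O(\gamma\varepsilon). \tag{16}$$

**Proof of point 1** Let $J^\infty=\lim J$. By Proposition 2 we may assume that its entries are positive. By (14), $J-J^\infty=O(\varepsilon)$. The manifold $M$ and the simple eigenvalues $\omega_i^2$ are analytic, so $U_{J^\infty}$ satisfies (Ł) on $\mathcal O$.

By (15) and (16), Lemma 1 applies. It gives a critical point $\bar y$ of $U_{J^\infty}$ with $U_{J^\infty}(\bar y)=\lim\mathcal L=h$, near which the solution makes long stays. We show that almost surely $\bar y$ is not a strict saddle.

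Fix any pair $(\bar y,\bar J)$ such that $\bar y$ is a strict saddle of $U_{\bar J}$. In normal coordinates at $\bar y$, the linearization of (15) at $(\bar y,0)$, with $J=\bar J$ and the remainders omitted, tends to

$$B=\begin{pmatrix}0&I\\-\nabla^2U_{\bar J}(\bar y)&-\gamma_\infty I\end{pmatrix},\qquad\gamma_\infty\in\{0,1\}.$$

This matrix has a positive eigenvalue. Take a small closed ball $\mathcal B$ around $(\bar y,0,\bar J)$ in the variables $(y,\eta,J)$. Let $t_n$ and $\varepsilon_n$ be the values of $t$ and $\varepsilon$ at $s=n$.

Consider two solutions that have the same $(Z,V)$ at $s=n$ and stay in $\mathcal B$ during $[n,n+K\Gamma(n)]$. By (14), their actions differ by $O(\varepsilon_n^mt_n^{-2})$. Since $\bar{\mathcal K}$ depends on $(Z,V)$ only through $J$, the difference $w$ of their components $(y,\eta)$ satisfies, for large $n$,

$$\|w'-Bw\|\le\delta\|w\|+C\varepsilon_n^mt_n^{-2}.$$

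We apply Lemma 2, Fubini's theorem and (12). The initial conditions that produce such a stay have measure at most

$$C\varepsilon_n^{-m}\big(\varepsilon_n^mt_n^{-2}+\varepsilon_n^{cK}\big)\le Ct_n^{-2}\le Cn^{-2},$$

provided $K$ is large. As in Section 3.2, the Borel–Cantelli lemma and a countable cover of the pairs $(\bar y,\bar J)$ exclude strict saddles outside a null set.

Finally, the set of cluster points is connected, and $U_{J^\infty}\le h$ on it. If $\bar y$ is a strict local minimizer, this set is reduced to $\bar y$. □

**Proof of point 2** Let $\bar y$ be a nondegenerate local minimizer of $U_{\bar J}$. Choose a small closed ball $\mathcal V\subset\mathcal O$ around it, and then $\delta>0$, so that two conditions hold whenever $\|J-\bar J\|\le\delta$:

- $U_J$ has exactly one critical point in $\mathcal V$, and it is a strict local minimizer;
- $U_J>U_{\bar J}(\bar y)+\delta$ on $\partial\mathcal V$.

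Choose also $R$ with $\frac12R^2>U_{\bar J}(\bar y)+\delta$.

Start at a large time $t_1$, with $(y,\eta,J)$ close to $(\bar y,0,\bar J)$. This defines a nonempty open set of initial conditions at $t_0$. As long as $y\in\mathcal V$, $\|\eta\|\le R$ and $\|J-\bar J\|\le\delta$, estimates (14) and (16) apply. They show that $J$ moves by $O(t_1^{-2})$, and that $\frac12\|\eta\|^2+U_J(y)$ increases by at most $O(\varepsilon(t_1))$. So the solution never leaves this compact set.

By Lemma 1, the critical point of $U_{J^\infty}$ in $\mathcal V$ is a cluster point, with value $\lim\mathcal L$. The solution converges to it, as in point 1. □

## A Proofs of lemmas

### A.1 Lemmas used in Section 3

**Proof of Lemma 1** Since $\varrho'=-\gamma\varrho$, the bounded function $\mathcal L+C\varrho$ is nonincreasing for large $C$. So $\mathcal L$ has a limit $\ell$. Set $D=\|\eta\|^2+\|\nabla U(y)\|^2+\varrho$. By (4),

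$$\langle\nabla U(y),\eta\rangle'\le C\|\eta\|^2-\tfrac12\|\nabla U(y)\|^2+C\varrho .$$

Following Haraux and Jendoubi [10], let $\Phi=\mathcal L-\ell+\delta\gamma\langle\nabla U(y),\eta\rangle+C_1\varrho$. Note that $\gamma'=o(\gamma)$. For small $\delta$, large $C_1$ and large $s$,

$$\Phi'\le-c\gamma D,\qquad|\Phi-(U(y)-\ell)|\le CD. \tag{17}$$

Since $\int\gamma=\infty$, we have $\liminf D=0$. As $\Phi=\mathcal L-\ell+O(D)$, it follows that $\Phi$ decreases to $0$.

By compactness and (Ł), there is $\theta\in(\frac12,1)$ such that $|U(y)-\ell|^{2\theta}\le C\|\nabla U(y)\|^2$ whenever $|U(y)-\ell|$ is small. By (17), this gives $\Phi^{2\theta}\le CD$ when $s$ is large and $D$ is small. The same bound is trivial when $D$ is not small. Hence $\Phi'\le-c\gamma\Phi^{2\theta}$. With $\nu=1/(2\theta-1)>1$, we obtain

$$\int_s^\infty\gamma D\le C\Phi(s)\le C\,\Gamma(s)^{-\nu}. \tag{18}$$

We claim that there are intervals $I_j=[n_j,n_j+T_j]$, with $n_j$ and $T_j$ as in the statement, such that $\int_{I_j}\sqrt D\to0$.

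If $\gamma=1$, then (18) and the Cauchy–Schwarz inequality give $\int_S^{2S}\sqrt D\le CS^{(1-\nu)/2}$. So $\sqrt D$ is integrable, and we take $I_j=[j,j+j^2]$.

If $\gamma=a/s$, fix $\kappa\in(1,\frac{1+\nu}2)$. For a large integer $S$, cut $[S,S^2]$ into intervals of length $T=\lceil(\log S)^\kappa\rceil$, dropping the remainder. Their total mass for $ds/s$ is at least $\frac12\log S$. By (18), the mean of $D$ on one of them, say $I$, is at most $C(\log S)^{-1-\nu}$. Thus
$$\int_I\sqrt D\le CT(\log S)^{-(1+\nu)/2}\to0,$$
while $T/\log(S^2)\to\infty$. This proves the claim.

Since $\|y'\|\le C\sqrt D$, the diameter of $y(I_j)$ tends to $0$. The functions $\|\eta\|$ and $\|\nabla U(y)\|$ are Lipschitz in $s$, so they tend to $0$ uniformly on $I_j$. A subsequence gives the critical point $\bar y$, and (5) gives $U(\bar y)=\ell$. □

**Proof of Lemma 2** Split the space as $X_+\oplus X_0$, according to the eigenvalues of $B$ with positive and nonpositive real parts. For some $c>0$ there is a Euclidean norm $|\cdot|$ making the splitting orthogonal, with $\langle Bw,w\rangle\ge3c|w|^2$ on $X_+$ and $\langle Bw,w\rangle\le c|w|^2$ on $X_0$.

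Take $u\in X_+$ and set $\varphi=|w_+|-|w_0|$. If $\delta$ is small, then almost everywhere

$$\varphi'\ge3c|w_+|-c|w_0|-c(|w_+|+|w_0|)-C\rho=2c\varphi-C\rho .$$

Integrating gives $|w(0)|=\varphi(0)\le e^{-2cT}\varphi(T)+C\rho$. Since $\varphi(T)$ is bounded, the result follows. □

### A.2 Lemma used in Section 4

**Proof of Lemma 4** We use Hofer's energy–capacity inequality [11, Chapter 5]. It states the following. Suppose that a ball of radius $R$ embeds symplectically in a bounded open set $\mathcal U\subset\mathbb R^{2d}$, and that the time-one map of a smooth compactly supported Hamiltonian $H$ sends $\mathcal U$ to a set disjoint from $\mathcal U$. Then $\pi R^2\le\max H-\min H$. As in [22], we displace the set by a function of the position.

Let $\phi_0(x)=10\rho\sum_i\sin(x_i/(10\rho))$. Its critical points form a grid of mesh $10\pi\rho$, and $\|\nabla\phi_0\|\ge c$ at distance at least $\rho$ from this grid. For each grid point $a$, choose $a'$ with $\|a-a'\|\le2\rho$ and $\operatorname{dist}(a',M)\ge2\rho$. For small $\rho$ this is possible, by moving along a normal to $M$ if necessary.

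Let $\chi$ be smooth, equal to $1$ on $B(0,1)$, supported in $B(0,10)$, with $\|\nabla\chi\|\le\frac18$. Set

$$\Theta(x)=x+\sum_a\chi\Big(\frac{x-a'}\rho\Big)(a-a').$$

The terms have disjoint supports, so $\|D\Theta-I\|\le\frac14$. Thus $\Theta$ is a diffeomorphism, and it maps $B(a',\rho)$ onto $B(a,\rho)$. The tube of radius $\rho$ around $M$ misses all the balls $B(a',\rho)$. So $\phi=\phi_0\circ\Theta$ satisfies $\|\nabla\phi\|\ge c_0>0$ on this tube, with $c_0$ independent of $\rho$, and $|\phi|\le10d\rho$.

The time-one map of $H=3\sigma\phi/c_0$ is $(x,P)\mapsto(x,P-\nabla H(x))$. It sends the set of the lemma to a disjoint set. We cut $H$ off outside the bounded region swept by this motion, and Hofer's inequality gives $R^2\le C\rho\sigma$. □

### A.3 Lemma used in Section 5

**Proof of Lemma 5** This is the classical averaging procedure [1], in which we keep track of the explicit dependence on time. In the variables $(y,\eta,Z,V)$, the Poisson bracket is $\{\cdot,\cdot\}_{Z,V}+\varepsilon\{\cdot,\cdot\}_{y,\eta}$. The time derivative at fixed canonical variables is

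$$\partial_t=\varepsilon\tau\Big(-\tfrac b2\,\varepsilon\partial_\varepsilon+\big(\tfrac b2-1\big)\tau\partial_\tau-\tfrac b2\,\eta\cdot\partial_\eta\Big).$$

Call a smooth function *admissible* if, for every $j$, its Taylor coefficient of order $j$ in $\varepsilon$ is a polynomial of degree at most $j+2$ in $(\eta,Z,V)$. The function $\mathcal K$ is admissible. Admissibility is preserved by the bracket and by $\partial_t$, and $\partial_t$ raises the order in $\varepsilon$ by one.

Let $L_y=\{Q_y,\cdot\}_{Z,V}$, acting on polynomials in $(Z,V)$ of degree at most $r+1$. In each degree we split these polynomials into a *normal* part and a complement on which $L_y$ is invertible. The splitting does not depend on $y$.

- In case A, the monomials in $Z_i\pm\mathrm iV_i$ are eigenvectors of $L_y$, with eigenvalues $\mathrm i\sum n_i\omega_i(y)$ and $\sum|n_i|\le r+1\le d+\lceil6/b\rceil$. By nonresonance, the eigenvalue vanishes only for monomials in $J$. These span the normal part, and the other monomials span the complement.
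- In case B, $L_{y_0}$ is diagonalizable over $\mathbb C$. We take its kernel as the normal part and its range as the complement. Since $\Omega(y)$ commutes with $\Omega(y_0)$, the operator $L_y$ commutes with $L_{y_0}$ and preserves this range. It is invertible there when $y$ is close to $y_0$, which fixes the size of $\mathcal O$.

Suppose that the coefficients $\mathcal K_0,\dots,\mathcal K_{j-1}$ of $\mathcal K$ are normal, with $1\le j<r$. Choose $\chi$, of degree at most $j+2$ and smooth in $(y,\tau)$, such that $\mathcal K_j+L_y\chi$ is normal. Let $\phi^\sigma$ be the flow of the Hamiltonian $\varepsilon^j\chi$, with $t$ frozen. Its vector field is

$$\varepsilon^j\big(\varepsilon\partial_\eta\chi,\,-\varepsilon\partial_y\chi,\,\partial_V\chi,\,-\partial_Z\chi\big).$$

So on each compact set, $\phi^1$ is defined for large $t$, is smooth up to $\varepsilon=0$, and is $O(\varepsilon^j)$-close to the identity. This canonical change of variables replaces $\mathcal K$ by

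$$\mathcal K\circ\phi^1-\int_0^1\partial_t(\varepsilon^j\chi)\circ\phi^\sigma\,d\sigma .$$

Expanding in iterated brackets shows that this function is admissible. Its coefficients of order less than $j$ are unchanged, and its coefficient of order $j$ is $\mathcal K_j+L_y\chi$. After the steps $j=1,\dots,r-1$, we take $\bar{\mathcal K}=\sum_{j<r}\varepsilon^j\mathcal K_j$. □

## References

[1] V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt. *Mathematical Aspects of Classical and Celestial Mechanics*. Third edition, Springer, 2006.

[2] S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.

[3] H. Attouch, Z. Chbani, and H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. *ESAIM: COCV*, 25:2, 2019.

[4] J.-F. Aujol and Ch. Dossal. Optimal rate of convergence of an ODE associated to the Fast Gradient Descent schemes for $b>0$. Preprint, 2017.

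[5] J.-F. Aujol, Ch. Dossal, and A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM Journal on Optimization*, 29(4), 2019.

[6] F. Bornemann. *Homogenization in Time of Singularly Perturbed Mechanical Systems*. Lecture Notes in Mathematics 1687, Springer, 1998.

[7] A. Cabot, H. Engler, and S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Transactions of the AMS*, 361(11):5983–6017, 2009.

[8] R. Dixit, M. Gürbüzbalaban, and W. U. Bajwa. Accelerated gradient methods for nonconvex optimization: escape trajectories from strict saddle points and convergence to local minima. Preprint, 2023.

[9] X. Goudou and J. Munier. The gradient and heavy ball with friction dynamical systems: the quasiconvex case. *Mathematical Programming*, 116, 2009.

[10] A. Haraux and M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *Journal of Differential Equations*, 144, 1998.

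[11] H. Hofer and E. Zehnder. *Symplectic Invariants and Hamiltonian Dynamics*. Birkhäuser, 1994.

[12] U. Jang and E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513, 2025.

[13] L. Kofman, A. Linde, X. Liu, A. Maloney, L. McAllister, and E. Silverstein. Beauty is attractive: moduli trapping at enhanced symmetry points. *Journal of High Energy Physics*, 2004.

[14] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

[15] Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

[16] P. Morteza. The sharp damping threshold for point convergence of Nesterov flow. arXiv:2612.10225, 2026.

[17] Nonconvergent Nesterov trajectories for smooth convex objectives. arXiv:2612.36924, 2026.

[18] H. Papazov, S. Pesme, and N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. *AISTATS*, 2024.

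[19] H. Rubin and P. Ungar. Motion under a strong constraining force. *Communications on Pure and Applied Mathematics*, 10, 1957.

[20] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *Journal of Machine Learning Research*, 17(153):1–43, 2016.

[21] F. Takens. Motion under the influence of a strong constraining force. In *Global Theory of Dynamical Systems*, Lecture Notes in Mathematics 819, Springer, 1980.

[22] C. Viterbo. Metric and isoperimetric problems in symplectic geometry. *Journal of the AMS*, 13, 2000.
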